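\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cO}{{\cal O}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{rema}[theo]{Remark}

\begin{document}

\title{Near-optimality of proportional feedback for the introduction of {\em Wolbachia} in stage-structured mosquito models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bliman, Aronna, Coelho and da Silva proposed to establish {\em Wolbachia} in a mosquito population by releasing infected larvae at a rate proportional to the number of wild larvae. They asked how this feedback compares with optimal release policies.

We answer this question for their larva--adult model, started at the wild equilibrium, when the infection shortens adult life by less than one half. Every successful policy is matched by a proportional law, both in the number of larvae released and in duration, up to a factor that depends only on the ratio of the adult mortalities. The factor obtained is large, but it is uniform in the fitness cost, the fecundity, the time scales and the budget. The minimal release is of the order of the fitness cost times the number of wild births per generation, while a fixed number of instantaneous releases can be exponentially more expensive.

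We then find the exact factor in the limit of small fitness cost and small budget. This is done for a class of nondegenerate models, with any finite number of stages or patches, in which the wild equilibrium is stable and a cost-free strain invades. With no loss in duration, the factor on the release is $\pi^2/4$ for every model in the class. As the fitness cost tends to zero, the cheapest proportional law uses about $2.30$ times the minimal release.

\vspace{.15cm}
\noindent
{\bf Keywords} Wolbachia; Feedback control; Optimal control; Monotone systems; Reproductive value

\vspace{.15cm}
\noindent
{\bf Mathematics Subject Classification} Primary 92D25; Secondary 34C12, 49N35, 93D15
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{{\em Wolbachia} and the cost of population replacement}

The bacterium {\em Wolbachia} reduces the ability of {\em Aedes aegypti} to transmit dengue and other arboviruses \citep{Moreira}, and it can be established in the field by releasing infected insects \citep{Hoffmann}. It is inherited from the mother. It spreads through cytoplasmic incompatibility, which makes crosses between infected males and wild females sterile. The infection also has a fitness cost, so it takes over only above a threshold frequency \citep{Caspari}. \citet{Turelli} and \citet{Hancock} describe how the life cycle affects this threshold.

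A release campaign is thus judged on three counts: whether it crosses the threshold, how many insects it requires, and how long the wild vector remains present.

\subsection{Feedback control and optimal control of the releases}

Feedback control addresses the first count. \citet{BACS} introduced a model with wild and infected larvae and adults, and studied the law $u=KL_U$, where $u$ is the release rate and $L_U$ the number of wild larvae. They identified a critical gain $K^*$ above which no equilibrium contains wild insects. This gain does not depend on the size of the population. Other stabilizing laws were obtained with interval observers \citep{Bliman19}, for a reaction-diffusion equation \citep{BV}, and in the presence of insecticide resistance \citep{Perez}.

Optimal control addresses the other two counts, assuming that the model is known. In the limit of high fecundity, \citet{APSV} reduce a model with two compartments to a scalar equation, and show that the optimal release for that equation is a single phase at maximal rate. \citet{ABDP} solve, for the same equation, the problem of minimizing a combination of the total release and the duration, and they treat the two-compartment model numerically. Theirs is the work closest to ours. Time-periodic scalar equations are studied by \citet{NNV}. Optimality conditions and numerical solutions for other models are given by \citet{Campo} and \citet{ADPV}.

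To our knowledge, no theorem bounds the loss incurred by using the proportional law instead of an optimal policy.

\subsection{Description of the problem}

In their conclusion, \citet{BACS} name the saving of mosquitoes as the main interest of feedback, and leave open the comparison with optimal policies. A large loss is conceivable. The proportional law measures one variable out of four, has one adjustable parameter, and keeps releasing after the threshold has been crossed.

The main result of this paper (Theorem \ref{thMain}) shows that the loss is bounded. Consider the model of \citet{BACS}, started at the wild equilibrium, with adult mortalities $\gamma_U\le\gamma_W<2\gamma_U$. For {\em any} successful policy, some proportional law releases at most $C$ times as many larvae and has at most $C$ times the duration. Here duration means the time integral of the relative abundance of wild adults, and $C$ depends only on $\gamma_W/\gamma_U$. No separation of time scales is assumed.

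The second result (Theorem \ref{thSharp}) gives the exact loss when the fitness cost and the budget are small. Without any increase in duration, the factor on the release is $\pi^2/4$, and it cannot be lowered. This holds for any life cycle, and any choice of measured and released compartments, that satisfies the hypotheses (H1)--(H3) of Section \ref{seGen}.

Section \ref{seModel} recalls the model. Section \ref{seLow} gives lower bounds valid for all successful policies, and Section \ref{seUp} shows that proportional laws attain them up to a constant. General life cycles are treated in Section \ref{seGen}. Numerical values are given in Section \ref{seNum}, and open questions in Section \ref{seConc}.

\paragraph{Notation} We write $z_+=\max\{z;0\}$. For vectors, $z\ge0$ and $z\gg0$ mean that all components are nonnegative, respectively positive. A matrix is Metzler if its off-diagonal entries are nonnegative, and Hurwitz if its eigenvalues have negative real parts. Differential inequalities hold almost everywhere. Letters introduced within a proof are local to that proof.

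\section{A larva--adult model of infestation}
\label{seModel}

Let $L$ and $A$ denote larvae and adults, with index $U$ for wild insects and $W$ for infected ones. The normalized model of \citet{BACS} is
\begin{subequations}
\label{eqModel}
\begin{align}
\dot L_U&=\gamma_U{\cal R}_0^U\frac{A_U^2}{A_U+A_W}-(1+L_U+L_W)L_U,&\dot A_U&=L_U-\gamma_UA_U,\\
\dot L_W&=\gamma_W{\cal R}_0^WA_W-(1+L_U+L_W)L_W+u,&\dot A_W&=L_W-\gamma_WA_W.
\end{align}
\end{subequations}
The parameters ${\cal R}_0^U,{\cal R}_0^W$ are basic offspring numbers, and $\gamma_U,\gamma_W$ are adult mortality rates.

\subsection{General assumption and performance indices}

We write $R={\cal R}_0^U$ and $R_W={\cal R}_0^W$. In Sections \ref{seModel} to \ref{seUp} we assume
\begin{equation}
\label{eqAss}
R>R_W>1,\qquad 0<\gamma_U\le\gamma_W<2\gamma_U.
\end{equation}
Define
\[
\ell=R-1,\quad \ell_W=R_W-1,\quad c=\frac{\gamma_U}{\gamma_W},\quad
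\eps=1-\frac{R_W}{R},\quad T=\frac1R+\frac1{\gamma_U},\quad \cB=R\ell T.
\]
Thus $1/2<c\le1$ and $\eps R=\ell-\ell_W<\ell$. The number $\eps$ is the {\em fitness cost}. In the coordinates $(L_U,A_U,L_W,A_W)$, the wild equilibrium is $(\ell,\ell/\gamma_U,0,0)$ and the complete infestation equilibrium is $(0,0,\ell_W,\ell_W/\gamma_W)$. At the former, $T$ is the generation time and $\cB$ is the {\em number of births per generation}.

A {\em policy} is a locally integrable input $u\ge0$, applied from the wild equilibrium at time $0$. Its {\em total release} and its {\em duration} are
\[
N(u)=\int_0^\infty u\,dt,\qquad D(u)=\int_0^\infty\frac{A_U(t)}{A_U(0)}\,dt.
\]
The duration measures the cumulated exposure to wild adults. A policy is {\em successful} if $N(u)<\infty$ and the state converges to the complete infestation equilibrium. We let $N_{\min}$ be the infimum of $N$ over successful policies, and $u_K$ the policy generated by the law $u=KL_U$. The critical gain of \citet{BACS} satisfies
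\begin{equation}
\label{eqKstar}
K^*=\frac1c\left(\sqrt R-\sqrt{R_W}\right)^2,\qquad \tfrac14\eps^2R\le K^*\le2\eps^2R.
\end{equation}

\subsection{Monotonicity and elementary bounds}

Put $(x,a,y,b)=(L_U,\gamma_UA_U,L_W,\gamma_WA_W)$, $L=x+y$ and $s=a/(a+cb)$. Then
\begin{equation}
\label{eqSys}
\dot x=Rsa-(1+L)x,\quad \dot a=\gamma_U(x-a),\quad
\dot y=R_Wb-(1+L)y+u,\quad \dot b=\gamma_W(y-b),
\end{equation}
with initial state $(\ell,\ell,0,0)$. This system preserves $\Rset_+^4$, and it is monotone for the order in which $x,a$ decrease and $y,b$ increase \citep{BACS}. We use Kamke's comparison theorem \citep{Smith} throughout. We also use a standard fact on the cooperative system
\begin{equation}
\label{eqLog}
\dot z_1=rz_2-(m+z_1)z_1+\iota,\qquad \dot z_2=\gamma(z_1-z_2),
\end{equation}
with $r,m,\gamma>0$ and $\iota\ge0$: every nonzero nonnegative solution tends to the largest equilibrium. For $\iota=0$, both components of this equilibrium equal $(r-m)_+$.

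For $\beta>0$, let $t_\beta\in(0,\infty]$ be the first time at which $b=\beta$.

\begin{lemm}
\label{leBasic}
Every policy has the following properties.
\begin{itemize}
\item[(a)] $x,a\le\ell$ and $y,b\le\ell_W+\int_0^tu$.
\item[(b)] $\int_0^ta=\int_0^tx+(\ell-a(t))/\gamma_U$.
\item[(c)] If $t_\beta<\infty$, then $y(t_\beta)\ge\beta$. For finite $t\le t_\beta$,
\[
\int_0^ty\le\beta(t+T),\qquad \frac1\ell\int_0^ta\ge t\left(1-\frac{2\beta(t+T)}{\ell T}\right).
\]
\item[(d)] If $Kx\le u\le K'x$ with $K>0$, and $D(u)<\infty$, then $u$ is successful and $N(u)\le K'\ell D(u)$.
\end{itemize}
\end{lemm}

\begin{proof}
The bounds in (a) are supersolutions, and (b) follows from the equation for $a$. The first two claims in (c) follow from $y=b+\dot b/\gamma_W$. Next, since $(1-s)a\le b$,
\[
\frac{d}{dt}\Big(x+\frac{R}{\gamma_U}a\Big)=(\ell-x-y)x-R(1-s)a\ge-R(y+b).
\]
Hence $x+Ra/\gamma_U\ge\cB-2R\beta(t+T)$ on $[0,t]$. By (a) and (b), the integral of the left-hand side is at most $RT\int_0^ta$. This proves (c).

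In (d), the bound on $N$ follows from (b). The function $x$ is integrable and $\dot x\le R\ell$, so $x$, $a$ and $u$ tend to $0$. Also $y,b>0$ for $t>0$. For each $\eta>0$, the pair $(y,b)$ is eventually a supersolution of \eqref{eqLog} with $(r,m,\iota)=(R_W,1+\eta,0)$, and a subsolution with $(r,m,\iota)=(R_W,1,\eta)$. Therefore $y,b\to\ell_W$.
\end{proof}

\section{Analysis of arbitrary release policies}
\label{seLow}

\subsection{Lower bounds on release and duration}

In this section only, we also allow finitely many instantaneous releases, that is, upward jumps of $y$. Lemma \ref{leBasic}(a)--(c) is unaffected.

\begin{theo}
\label{thLow}
Assume \eqref{eqAss}, and consider a successful policy with total release $N$ and duration $D$.
\begin{itemize}
\item[(i)] $N\ge\eps\cB/24$.
\item[(ii)] $D\ge\dfrac1{\gamma_U}+\dfrac1{2R+N}$. If $N\le\cB$, then also $ND\ge\cB T/1024$.
\item[(iii)] If the policy consists of $n$ instantaneous releases, then
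$N\ge nR\left(\exp\Big(\dfrac{\eps\ell T}{48n}\Big)-1\right)$.
\end{itemize}
\end{theo}

Incompatibility lowers the number of births. This relaxes larval competition and helps the infected population, an effect that a well-designed policy could exploit. The next lemma limits this effect for all inputs at once.

\begin{lemm}
\label{leL}
Let $\beta>0$ and $\lambda\in[0,\ell]$ satisfy $(c+\eps)R\beta\le\lambda(\ell-\lambda)$. Then $L\ge\lambda$ for $t\le t_\beta$. In particular, for any $\beta>0$ and $t\le t_\beta$, one has $L\ge\ell-8R\beta/\ell$, and $L\ge\ell/2$ if $\beta\le\ell^2/(8R)$.
\end{lemm}

\begin{proof}
Define $z$ by $\dot z=\gamma_U(L-z)$ and $z(0)=\ell$, and put $e=z-a-cb$. Then $e(0)=0$ and $\dot e=\gamma_U((1-c)b-e)$. Thus $e\le(1-c)\beta$ for $t\le t_\beta$. Since $sa\ge a-cb$ and $2c>1$,
\[
Rsa+R_Wb\ge R\big(z-e-(2c-1+\eps)b\big)\ge R\big(z-(c+\eps)\beta\big).
\]
So $(L,z)$ is a supersolution of the cooperative system
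\[
\dot L=R(z-(c+\eps)\beta)-(1+L)L,\qquad\dot z=\gamma_U(L-z).
\]
The hypothesis says that the constant $(\lambda,\lambda)$ is a subsolution, and the first claim follows.

If $\beta\le\ell^2/(8R)$, one may take $\lambda=\ell-4R\beta/\ell\ge\ell/2$, because $c+\eps\le2$. Otherwise $\ell-8R\beta/\ell<0$.
\end{proof}

\subsection{Proof of Theorem \ref{thLow} -- Total release}

Fix $\lambda\in[\ell_W,\ell)$ and put $\beta=\lambda(\ell-\lambda)/((c+\eps)R)$. Since $\ell-\lambda\le\eps R$, we have $0<\beta<\lambda$. If $t_\beta$ were infinite, Lemma \ref{leL} would give $b<\beta<\lambda\le L$ at all times. This is impossible, as $b$ and $L$ have the same limit. Hence $t_\beta<\infty$.

Introduce
\[
\psi(y)=\int_0^y\min\Big\{1;\frac{1+\lambda}{1+z}\Big\}\,dz,\qquad Z=\psi(y)+\frac{1+\lambda}{\gamma_W}\,b.
\]
Up to time $t_\beta$ we have $L\ge\max\{\lambda;y\}$, so $\psi'(y)(1+L)\ge1+\lambda$. Also $R_W\le1+\lambda$. Therefore $\dot Z\le\psi'(y)u\le u$. By concavity, a jump of size $N_i$ raises $Z$ by at most $\psi(N_i)\le N_i$. At time $t_\beta$ we have $\psi(y)\ge\psi(\beta)=\beta$. It follows that
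\begin{equation}
\label{eqLambda}
N\ge\Lambda:=\Big(1+\frac{1+\lambda}{\gamma_W}\Big)\frac{\lambda(\ell-\lambda)}{(c+\eps)R},
\qquad\text{and}\qquad \sum_{i=1}^n\psi(N_i)\ge\Lambda\ \text{ in case (iii).}
\end{equation}

Choose $\lambda=\ell-\eps R/2\ge\ell/2$. The first factor of $\Lambda$ is then at least $cRT/2$, while $\lambda(\ell-\lambda)\ge\eps R\ell/4$ and $c/(c+\eps)\ge1/3$. Thus $\Lambda\ge\eps\cB/24$, which proves (i).

Finally $\psi'(z)\le\min\{1;R/z\}\le2R/(R+z)$. Jensen's inequality gives $\Lambda\le2nR\log(1+N/(nR))$, which proves (iii).

\subsection{Proof of Theorem \ref{thLow} -- Duration}

By Lemma \ref{leBasic}(a), $1+L\le2R+N$, so $x\ge\ell e^{-(2R+N)t}$. As $a\to0$, Lemma \ref{leBasic}(b) gives the first inequality in (ii).

Suppose now that $\delta:=N/\cB\le1$. Then $D\ge T/4$: either $\gamma_U\le R$ and $1/\gamma_U\ge T/2$, or $\gamma_U>R$ and $N\le\cB\le2R$. This proves the second inequality when $\delta>1/256$.

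For $\delta\le1/256$, put $\beta=4\delta\ell$ and $\tau=T/(256\delta)\ge T$. By Lemma \ref{leL}, up to time $t_\beta$,
\[
\frac d{dt}\Big(y+\frac R{\gamma_W}b\Big)=u-\eps Rb+(\ell-L)y\le u+32\delta Ry.
\]
If $t_\beta$ is finite, we integrate, using Lemma \ref{leBasic}(c) and $N=\beta RT/4$:
\[
\tfrac12\beta RT\le\tfrac14\beta RT+32\delta R\beta(t_\beta+T).
\]
Hence $t_\beta+T\ge2\tau$, and $t_\beta\ge\tau$ in all cases. Lemma \ref{leBasic}(c) at $t=\tau$ now gives $D\ge\frac{15}{16}\tau\ge T/(1024\delta)$. \qed

\section{Analysis of the proportional feedback}
\label{seUp}

\subsection{Comparison with arbitrary policies}

We come to the main result.

\begin{theo}
\label{thMain}
Assume \eqref{eqAss}. There is a constant $C$, depending only on $\gamma_W/\gamma_U$, with the following property. For every successful policy $u$ there is a gain $K$, determined by $N(u)$ and the parameters, such that $u_K$ is successful and
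\[
N(u_K)\le C\,N(u),\qquad D(u_K)\le C\,D(u).
\]
\end{theo}

In particular, for every weight $\varpi\ge0$, proportional laws minimize $\int_0^\infty(u+\varpi A_U)\,dt$ among successful policies up to the same factor $C$. The core of the proof is the following estimate, which matches Theorem \ref{thLow}(ii).

\begin{theo}
\label{thUp}
Assume \eqref{eqAss}. There is a constant $C_0$, depending only on $\gamma_W/\gamma_U$, such that for every $\delta\in[\eps,1]$, every policy with $u\ge C_0\delta^2R\,L_U$ satisfies $D(u)\le C_0T/\delta$.
\end{theo}

Only a lower bound on the input is required here, so the result tolerates multiplicative errors in the measurements and in the gain.

\begin{coro}
\label{coMin}
Assume \eqref{eqAss}. Then $\eps\cB/24\le N_{\min}\le C_0^2\,\eps\cB$. Moreover, every policy with $4C_0K^*L_U\le u\le\kappa K^*L_U$ is successful, and satisfies $N(u)\le48C_0\kappa N_{\min}$.
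\end{coro}

\begin{proof}
Combine Theorem \ref{thUp} for $\delta=\eps$ with Lemma \ref{leBasic}(d), Theorem \ref{thLow}(i) and \eqref{eqKstar}.
\end{proof}

\begin{rema}
\label{reGap}
Theorem 12 of \citet{BACS} asserts convergence for all $K>K^*$. We do not use it, since it gives no rate, and since the proof in the arXiv version does not cover the case $K^*\ge\ell_W$. For instance, take $R=9$, $R_W=2$ and $\gamma_U=\gamma_W=1$. With zero input, the auxiliary monotone system of that proof has the equilibria $L_W=A_W=1$, $L_U=A_U=3\pm\sqrt7$, whereas the argument requires that no coexistence equilibrium exist. We prove convergence directly for the gains that we need.
\end{rema}

Theorem \ref{thUp} rests on three lemmas, one for each regime of the parameters.

\subsection{Small gains: a chain of invariant boxes}

We borrow from \citet{BACS} the idea of splitting the term $(K-y)x$ according to its sign. Nested order intervals are a standard tool for monotone systems, see for example \citet{Feyz}. The task here is to traverse them at a speed that is uniform in the parameters.

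\begin{lemm}
\label{leWeak}
Let $\delta\ge\eps$ and $d:=\delta R/\ell\le1/128$. If $u\ge Kx$ with $K=2000\,\delta^2R$, then $D(u)\le1280\pi T/\delta$.
\end{lemm}

\begin{proof}
$\bullet$ {\em A monotone comparison system.}
We have $K=2000\,d^2\ell^2/R\le\ell^2/(8R)\le\ell/8$ and $\ell_W\ge(1-d)\ell\ge K$. We claim that $x\ge\ell/4$ whenever $y<K$.

Up to the time $t_K$ at which $b$ reaches $K$, this follows from $L\ge\ell/2$ (Lemma \ref{leL}). At time $t_K$ we have $y,b\ge K$. These two inequalities persist, because
\[
\dot y\ge R_Wb-(1+y)y+(K-y)x,
\]
and the right-hand side equals $(\ell_W-K)K\ge0$ at $y=b=K$. The claim follows. Consequently, at all times,
\begin{equation}
\label{eqPhi}
\dot y\ge R_Wb-(1+y)y+\varphi(x,y),\qquad
\varphi(x,y)=\begin{cases}(K-y)\ell/4&\text{if }y\le K,\\(K-y)x&\text{if }y\ge K.\end{cases}
\end{equation}
The function $\varphi$ is locally Lipschitz and nonincreasing in $x$. So \eqref{eqPhi} and the three other equations in \eqref{eqSys} form a monotone system of differential inequalities. Note also that
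\begin{equation}
\label{eqPhi2}
\varphi(x,y)\ge K\alpha/4-\alpha y\qquad\text{whenever }x\le\alpha\le\ell.
\end{equation}

\noindent$\bullet$ {\em The boxes.}
Let $g=R\ell/(R+4\ell)\in[\ell/5,\ell]$ and $\beta_1=\ell-g=4g\ell/R$. For $p\in[-d,1)$, define
\[
\alpha(p)=\ell(1-p_+),\qquad\beta(p)=\beta_1(p+d),\qquad\Delta(p)=\frac{g}{128R}(p^2+d^2)(1-p),
\]
and let $Q(p)$ be the set where $x,a\le\alpha(p)$ and $y,b\ge\beta(p)$. We have $2\Delta<1-p$ and $\Delta\le(p^2+d^2)/64$.

Fix $p$. Write $\alpha,\beta$ for the values at $p$, and $\alpha',\beta'$ for the values at $p+2\Delta$. All four lie in $[0,\ell]$. Put
\[
f(z)=(1+\beta+z)z-\frac{R\alpha^2}{\alpha+c\beta},\qquad
h(z)=R_W\beta-(1+\alpha+z)z+\frac{K\alpha}4.
\]
In $Q(p)$ we have $\dot x\le-f(x)$, and $\dot y\ge h(y)$ by \eqref{eqPhi} and \eqref{eqPhi2}. We show that
\begin{equation}
\label{eqMargin}
f(\alpha)\ge4R(\alpha-\alpha'),\qquad h(\beta)\ge4R(\beta'-\beta).
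\end{equation}

For the first inequality, use $c\ge1/2$, $2\alpha+\beta\le8\ell/3$ and $\ell-\alpha-\beta\le g(p+d)$:
\[
\frac{f(\alpha)}\alpha=\frac{Rc\beta}{\alpha+c\beta}-(\ell-\alpha-\beta)\ge\frac{3R\beta}{8\ell}-g(p+d)=\frac{g(p+d)}2\ge0.
\]
If $p<-d/2$, then $\alpha'=\alpha$ and we are done. Otherwise $p+d\ge p^2+d^2$ and $\alpha\ge\ell(1-p)/2$. This gives $f(\alpha)\ge32R\ell\Delta$, whereas $\alpha-\alpha'\le2\ell\Delta$.

For the second inequality, $\ell_W-\alpha-\beta\ge gp-2\ell d\ge g(p-10d)$. Moreover
\[
(p+d)(p-10d)\ge\tfrac12p^2-\tfrac{101}2d^2,\qquad 4R(\beta'-\beta)\le\tfrac18\beta_1g(p^2+d^2).
\]
Hence
\[
h(\beta)-4R(\beta'-\beta)\ge\beta_1g\big(\tfrac38p^2-51d^2\big)+K\alpha/4.
\]
If $p\ge1/2$, the parenthesis is positive. If $p<1/2$, then $K\alpha/4\ge250\,\delta^2R\ell$, while $51\beta_1gd^2\le204\,\delta^2R\ell$. This proves \eqref{eqMargin}.

\noindent$\bullet$ {\em Passage from one box to the next.}
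By \eqref{eqMargin}, $f(\alpha)$ and $h(\beta)$ are nonnegative. Comparison with the constant $(\alpha,\alpha,\beta,\beta)$ shows that the trajectory stays in $Q(p)$ once it is there.

The slopes of $f$ and $h$ on $[0,\ell]$ are at most $3R$ in absolute value. Thus $f\ge R(\alpha-\alpha')$ on $[\alpha',\alpha]$, and $h\ge R(\beta'-\beta)$ on $[\beta,\beta']$. After a time $1/R$ in $Q(p)$, the inequalities $x\le\alpha'$ and $y\ge\beta'$ hold permanently. After a further time $1/\gamma_U\ge1/\gamma_W$, we have $a\le(\alpha+\alpha')/2$ and $b\ge(\beta+\beta')/2$. Since $\alpha(\cdot)$ is concave and $\beta(\cdot)$ is affine, the state is then in $Q(p+\Delta)$.

Let $p_0=-d$ and $p_{k+1}=p_k+\Delta(p_k)$. The initial state is in $Q(p_0)$, so the state is in $Q(p_k)$ for $t\ge kT$. On $[p_k,p_{k+1}]$ we have $p^2+d^2\le2(p_k^2+d^2)$. Therefore
\[
D\le T\sum_k(1-p_k)=\frac{128RT}g\sum_k\frac{p_{k+1}-p_k}{p_k^2+d^2}
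\le\frac{256RT}{g}\int_{\Rset}\frac{dp}{p^2+d^2}\le\frac{1280\pi T}\delta.\qedhere
\]
\end{proof}

\subsection{Small gains and low fecundity}

When $R$ is close to $1$, the infected population need not grow. It is enough that it decline no faster than the wild one.

\begin{lemm}
\label{leLowR}
Let $100\ell\le\mu\le1/128$. If $u\ge Kx$ with $K=128\mu^2$, then $D(u)\le41T/\mu$.
\end{lemm}

\begin{proof}
Put $\beta=\mu\ell$ and $\tau=T/(8\mu)\ge16T$. We first show that $t_\beta\le\tau$. Suppose not. Lemma \ref{leBasic}(b),(c) gives $\int_0^\tau x\ge\ell(\tau/2-T)\ge\ell\tau/4$. Define $z$ by
\[
\dot z=b+Kx-(1+\ell+z)z,\qquad z(0)=0.
\]
Then $0\le z\le y$, and $z\le\beta+K\ell\le2\beta$ on $[0,\tau]$. On this interval,
\[
\frac d{dt}\Big(z+\frac b{\gamma_W}\Big)=Kx-(\ell+z)z+y-z\ge Kx-\mu^2\ell.
\]
At time $\tau$ we thus have $z+b/\gamma_W\ge31\mu^2\ell\tau>3\beta T$. But $z+b/\gamma_W\le2\beta+\beta/\gamma_U\le3\beta T$, since $R\le3/2$. This is a contradiction.

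Now put $\eta=\mu/10$, $\nu=\mu/(20T)$ and $\zeta=\nu/\gamma_W\le\mu/20$. Consider the function
\[
e^{-\nu(t-t_\beta)}\big(\ell,\ (1+\eta)\ell,\ (1-\zeta)\beta,\ \beta\big).
\]
At time $t_\beta$ it bounds $x,a$ from above and $y,b$ from below. By comparison in \eqref{eqSys}, it does so at all later times, provided
\[
\frac{R(1+\eta)}{1+c\mu/(1+\eta)}\le1-\nu,\qquad \nu(1+\eta)\le\gamma_U\eta,\qquad
\nu+\frac1{1-\zeta}\ge1+2\ell,\qquad \nu\ge\gamma_W\zeta.
\]
The first fraction is at most $(1+0.2\mu)/(1+0.4\mu)\le1-\mu/10$, and $\nu\le\mu/10$. The second condition holds because $\nu\le\gamma_U\eta/2$. The third holds because $\nu+\zeta\ge\nu T/2\ge2\ell$. The fourth is an equality. Thus $D\le\tau+2/\nu\le41T/\mu$.
\end{proof}

\subsection{Large gains: a Lyapunov function}

For large gains we use the quotients
\[
H=\frac{x^2}{x+y},\qquad G=\frac{a^2}{a+cb},\qquad V=\max\Big\{H;\frac\sigma2G\Big\},\qquad\text{where }\sigma=2-\frac1c\in(0,1].
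\]
Convex quotients of this kind are familiar from relative entropy methods \citep{MMP}.

\begin{lemm}
\label{leStrong}
Let $u\ge Kx$ with $K\ge8R/\sigma$. Then
\begin{equation}
\label{eqV}
\dot V\le-\min\Big\{\frac{\sigma\gamma_U}2;\,1+(K^2V)^{1/3}\Big\}V,\qquad
\dot x\le\frac{KV}4-x-\frac{x^3}V.
\end{equation}
If $V(t_0)\le v_0^3/K^2$ and $x(t_0)\le v_0^2/K$ for some $t_0\ge0$ and $v_0>0$, then
\begin{equation}
\label{eqInt}
\int_{t_0}^\infty x\le\frac3K\Big(\frac{v_0^2}{\sigma\gamma_U}+v_0\Big).
\end{equation}
\end{lemm}

\begin{proof}
The derivative of $a+cb$ is $\gamma_U(L-a-b)$. Since $2sx-s^2L\le H$ and $s^2(a+b)\le G/c$,
\[
\dot G=\gamma_U\big(2sx-s^2L-2G+s^2(a+b)\big)\le\gamma_U(H-\sigma G).
\]
So $\dot G\le-\sigma\gamma_UG/2$ when $V=\sigma G/2$.

Put $P=x/L$. From $\dot L\ge Kx-(1+L)L$ we obtain
\[
\dot H\le P(2RG-KH)-(1+L)H.
\]
We have $RG\le KV/4$. When $V=H$, this gives $\dot H\le-(1+L+KP/2)H$. By the inequality of arithmetic and geometric means, $L+KP/2\ge3(K^2P^2L/16)^{1/3}\ge(K^2H)^{1/3}$. This proves the first part of \eqref{eqV}. The second part follows from $\dot x=RG-x-x^3/H$.

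Let $v$ solve $\dot v=-\frac v3\min\{\sigma\gamma_U/2;1+v\}$ with $v(t_0)=v_0$. Then $V\le v^3/K^2$ for $t\ge t_0$, so
\[
\dot x\le\frac{v^3}{4K}-x-\frac{K^2x^3}{v^3}.
\]
At $\bar x=v^2/K$ the right-hand side equals $-(1+\frac34v)\bar x$, whereas $\dot{\bar x}\ge-\frac23(1+v)\bar x$. Hence $x\le v^2/K$, and
\[
\int_{t_0}^\infty x\le\frac3K\int_0^{v_0}\frac{v\,dv}{\min\{\sigma\gamma_U/2;1+v\}}\le\frac3K\Big(\frac{v_0^2}{\sigma\gamma_U}+v_0\Big).\qedhere
\]
\end{proof}

\subsection{Proof of Theorems \ref{thUp} and \ref{thMain}}

\begin{proof}[Proof of Theorem \ref{thUp}]
If $\delta R\le\ell/128$, apply Lemma \ref{leWeak}.

If $\delta R>\ell/128$ and $\delta\le10^{-7}$, then $R<2$ and $\ell<256\delta$. Apply Lemma \ref{leLowR} with $\mu=25600\,\delta$.

If $\delta>10^{-7}$, a large enough $C_0$ ensures $u\ge Kx$ with $K=8R/\sigma$. Note that $V(0)=\ell$. For $R\ge2$, inequality \eqref{eqInt} with $t_0=0$ and $v_0=K$ gives
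\[
\int_0^\infty x\le24RT/\sigma^2\le48\ell T/\sigma^2.
\]
For $R<2$ we have $T>1/2$, so \eqref{eqV} gives $V\le\ell e^{-\sigma t/(2T)}$ and
\[
\int_0^\infty x\le\ell+\frac K4\int_0^\infty V\le10\ell T/\sigma^2.
\]
In both cases $D\le49T/\sigma^2\le49T/(\sigma^2\delta)$, by Lemma \ref{leBasic}(b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thMain}]
Write $N=N(u)$, and let $C$ denote constants that depend only on $c$. By Theorem \ref{thUp} and Lemma \ref{leBasic}(d), the gain $K=C_0\delta^2R$ is successful for each $\delta\in[\eps,1]$, with
\begin{equation}
\label{eqFront}
N(u_K)\le C_0^2\,\delta\cB,\qquad D(u_K)\le C_0T/\delta.
\end{equation}

\noindent$\bullet$ Suppose $N\le\cB$, and take $\delta=\max\{\eps;N/\cB\}$. Theorem \ref{thLow} gives $\delta\cB\le24N$ and $T/\delta\le1024D(u)$. So \eqref{eqFront} proves the claim.

\noindent$\bullet$ Suppose $N>\cB$ and $\omega:=\min\{\gamma_U;N\}\le R$. Theorem \ref{thLow}(ii) gives $D(u)\ge T/3$, and \eqref{eqFront} with $\delta=1$ proves the claim.

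\noindent$\bullet$ Suppose $N>\cB$ and $\omega>R$. Then $D(u)\ge1/(3\omega)$. Put
\[
\Omega=\omega\sqrt{8/\sigma}\ge2R,\qquad K=\Omega^2/\ell\ge8R/\sigma,\qquad t_0=1/\Omega,
\]
and consider the trajectory of $u_K$. Since $u_K\le\Omega^2$, the constant $\ell_W+\Omega$ bounds $y$ and $b$. Thus $1+L\le2\Omega$, so that $x\ge\ell e^{-2\Omega t}$ and $y\ge\Omega^2te^{-2\Omega t}$. In particular $y\ge\Omega/15$ on $[t_0/2,t_0]$. As $\gamma_Wt_0\ge\sqrt{\sigma/8}$, we also have $b(t_0)\ge\Omega/C$. Therefore
\[
V(t_0)\le C\ell^2/\Omega=C\Omega^3/K^2,\qquad x(t_0)\le\ell=\Omega^2/K.
\]
Inequality \eqref{eqInt} with $v_0=C\Omega$ gives $\int_0^\infty x\le C\ell/\omega$. Hence $D(u_K)\le C/\omega\le CD(u)$ and $N(u_K)\le C\omega\le CN$. The policy $u_K$ is successful by Lemma \ref{leBasic}(d).
\end{proof}

\section{General life cycles and the sharp constant}
\label{seGen}

The constants obtained above are far too large for numerical use. We now compute the exact loss for small fitness costs and small budgets, in a setting that no longer requires monotonicity.

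\subsection{A class of structured models}

Let $U,W\in\Rset^q_+$ count wild and infected insects in $q$ compartments, which may be stages, sexes or patches. Consider
\begin{equation}
\label{eqGen}
\dot U=\big(M(U+W)-I(U,W)\big)U,\qquad \dot W=\big(M(U+W)-\eps F(U,W,\eps)\big)W+ru.
\end{equation}
The matrix $M$ describes the life cycle and its density dependence. The matrix $I$ describes incompatibility, complete or not, and satisfies $I(U,0)=0$. The term $\eps F$ is the fitness cost, and the vector $r\ge0$ is the composition of the releases.

The state space is a relatively open subset $\cO$ of $\Rset^{2q}_+$. For small $\eps\ge0$, we assume that $M,I,F$ are of class $C^3$ near $\cO$, and that $M-I$ and $M-\eps F$ are Metzler on $\cO$. We make three further hypotheses.

\begin{itemize}
\item[(H1)] {\em The wild population has a stable equilibrium.} There is $z^*\gg0$, with $(z^*,0)$ and $(0,z^*)$ in $\cO$, such that $M^*z^*=0$, where $M^*=M(z^*)$. The Jacobian $J$ of $z\mapsto M(z)z$ at $z^*$ is Hurwitz, and $0$ is an algebraically simple eigenvalue of $M^*$.
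\end{itemize}
By Perron--Frobenius theory, the other eigenvalues of $M^*$ have negative real parts, and $M^*$ has a left null vector $v\ge0$ with $v\cdot z^*=1$. This is the vector of reproductive values. Let $I_1$ be the derivative of $p\mapsto I(z^*,pz^*)$ at $p=0$.
\begin{itemize}
\item[(H2)] {\em Incompatibility, fitness cost and releases are effective.} The numbers $v\cdot I_1z^*$, $v\cdot F(z^*,0,0)z^*$ and $v\cdot r$ are positive.
\item[(H3)] {\em A cost-free strain invades.} The matrix $M^*-I(0,z^*)$ is Hurwitz. For $\eps=0$ and $u=0$, every trajectory that starts in $\cO$ close enough to $(z^*,0)$, with $v\cdot W>0$, stays in $\cO$ and tends to $(0,z^*)$.
\end{itemize}

We rescale $\eps$ so that the first two numbers in (H2) are equal, and we set
\[
T=\frac1{v\cdot I_1z^*},\qquad\cB=\frac1{v\cdot r}.
\]
For small $\eps$, (H1) yields an equilibrium $(0,z^*_\eps)$ near $(0,z^*)$. Policies start from $(z^*,0)$. A policy is successful if $N(u)<\infty$ and the trajectory stays in $\cO$ and tends to $(0,z^*_\eps)$.

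Fix two nonzero vectors $h,w\ge0$. The proportional law is now $u_K=K\,h\cdot U$, and we define
\[
D(u)=\int_0^\infty\frac{w\cdot U}{w\cdot z^*}\,dt,\qquad K_\eps=\frac{\eps^2\cB}{4T\,h\cdot z^*}.
\]

\begin{theo}
\label{thSharp}
Assume {\rm(H1)--(H3)}.
\begin{itemize}
\item[(i)] $N_{\min}/(\eps\cB)\to1$ as $\eps\to0^+$.
\item[(ii)] For fixed $\kappa>1$ and small $\eps>0$, the gain $K=\kappa K_\eps$ is successful, and as $\eps\to0^+$,
\[
\frac{N(u_K)}{N_{\min}}\longrightarrow\rho(\kappa):=\frac{\kappa\,(\pi-\arctan\sqrt{\kappa-1})}{2\sqrt{\kappa-1}}.
\]
The infimum of $N(u_K)/N_{\min}$ over all successful gains tends to $\min\rho\simeq2.302$. This minimum is attained at $\kappa\simeq2.555$.
\item[(iii)] For every $\Gamma>\pi^2/4$ there is $\eta>0$ with the following property. If $0<\eps\le\eta$ and $u$ is successful with $N(u)\le\eta$, then some successful proportional law satisfies
\[
D(u_K)\le D(u),\qquad N(u_K)\le\Gamma N(u).
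\]
This statement is false for every $\Gamma<\pi^2/4$.
\end{itemize}
\end{theo}

\begin{rema}
Model \eqref{eqModel} belongs to this class, with $R_W=(1-\eps)R$, $\gamma_W=(1+\vartheta\eps)\gamma_U$, and $R,\gamma_U,\vartheta$ fixed. Indeed $z^*=(\ell,\ell/\gamma_U)$ and $v=(1,R)/(R\ell T)$. The matrix conditions follow by direct computation, and $T$, $\cB$ have the same values as before. For $h=(1,0)$ we get $K_\eps=\eps^2R/4$, which is equivalent to $K^*$ as $\eps\to0$.

It remains to check the convergence in (H3). Take $\eps=0$ and $u=0$ in \eqref{eqSys}. At a positive time, $y\ge\varrho x$ and $b\ge\varrho a$ for some $\varrho>0$. The differences $y-\varrho x$ and $b-\varrho a$ obey cooperative linear inequalities, so they stay nonnegative, and $s\le1/(1+\varrho)$. Comparison with \eqref{eqLog} gives $\alpha:=\limsup\max\{x;a\}<\ell$, and then $\liminf\min\{y;b\}\ge\ell-\alpha$. Thus $\limsup s\le\alpha/\ell$. A further comparison gives $\alpha\le(\alpha-R(1-\alpha/\ell))_+$. Hence $\alpha=0$, and $y,b\to\ell$.
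\end{rema}

\subsection{Proof of Theorem \ref{thSharp} -- Reduction to a Riccati equation}

The reduction is the usual one near a transcritical bifurcation. We need it to hold for all inputs of small integral, and on unbounded time intervals.

Use the coordinates $(E,W)$, where $E=U+W-z^*$. For $\eps=0$, the linearization at the origin is block triangular, with diagonal blocks $J$ and $M^*$. Its kernel is spanned by $(E_1,z^*)$, where $JE_1=I_1z^*$. Its stable subspace is $\{v\cdot W=0\}$. Write
\[
p=v\cdot W\ge0,\qquad (E,W)=p\,(E_1,z^*)+\zeta.
\]
Let $M'$ be the derivative of $M$ at $z^*$ in the direction $E_1$. Since $JE_1=M^*E_1+M'z^*$, we have $v\cdot M'z^*=1/T$. Taylor expansion near the origin gives, for a suitable norm and some $\nu>0$,
\begin{subequations}
\label{eqNF}
\begin{align}
\label{eqNFa}
\dot p&=\frac{p^2-\eps p}T+\frac u\cB+O\big((p+\eps+|\zeta|)|\zeta|+(p+\eps)^3\big),\\
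\label{eqNFb}
\frac{d|\zeta|}{dt}&\le-\nu|\zeta|+O\big((p+\eps)^2+u\big).
\end{align}
\end{subequations}

Consider sequences of positive numbers $\eps,\delta\to0$, with $\eps/\delta\to\theta\in[0,1]$, and a sequence of policies. Introduce the scaled variables
\[
\tau=\frac{\delta t}T,\qquad P=\frac p\delta,\qquad m(\tau)=\frac1{\delta\cB}\int_0^tu.
\]
As long as $P$ and $m$ stay below fixed bounds, \eqref{eqNFb} gives
\begin{equation}
\label{eqZeta}
|\zeta(t)|=O\Big(\delta^2+\int_0^te^{-\nu(t-t')}u(t')\,dt'\Big)=O(\delta),\qquad U=z^*+O(\delta).
\end{equation}
The convolution in \eqref{eqZeta} has time integral $O(\delta)$, and the remainder in \eqref{eqNFa} is $O(\delta|\zeta|+\delta^3)$. On the same time range we therefore have, uniformly in $\tau_1<\tau_2$,
\begin{equation}
\label{eqRic}
P(\tau_2)-P(\tau_1)=m(\tau_2)-m(\tau_1)+\int_{\tau_1}^{\tau_2}(P^2-\theta P)\,d\tau+o(1)\,(1+\tau_2-\tau_1).
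\end{equation}
The blow-up times of the limit equation, after an initial pulse and under a constant input, are
\[
\Phi(n,\theta)=\int_n^\infty\frac{dP}{P^2-\theta P}\quad(n\ge\theta),\qquad
\Psi(k,\theta)=\int_0^\infty\frac{dP}{P^2-\theta P+k}\quad(k>\theta^2/4),
\]
with $\Phi(\theta,\theta)=\infty$.

\begin{lemm}
\label{leLimit}
The following hold along such sequences.
\begin{itemize}
\item[(a)] If the policies are successful and $N/(\delta\cB)\to n<\infty$, then $n\ge\theta$ and $\liminf\delta D/T\ge\Phi(n,\theta)$.
\item[(b)] If $n>\theta$, the policies $n\delta\cB\,{\bf1}_{[0,1]}$ are eventually successful, and $\delta D/T\to\Phi(n,\theta)$.
\item[(c)] Consider proportional laws with $\tilde K:=KT\,h\cdot z^*/(\delta^2\cB)\to k$. If $\theta^2/4<k<\infty$, they are eventually successful, with $\delta D/T\to\Psi(k,\theta)$ and $N/(\delta\cB)\to k\Psi(k,\theta)$.
\item[(d)] Suppose that proportional laws with $\tilde K\to k\in[0,\infty]$ are successful, and that $N/(\delta\cB)$ is bounded. Then either $\theta^2/4<k<\infty$, or else $k=\theta=0$ and $\delta D/T\to\infty$.
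\end{itemize}
\end{lemm}

\begin{proof}
(a) Suppose $\theta>0$, and let $0<\xi<\theta/2$. Success forces $P$ to reach $\theta-\xi$. Let $\tau_2$ be the first time at which it does, and $\tau_1$ the last earlier time with $P=\xi$. Between these times, $P^2-\theta P\le-\xi(\theta-\xi)$. This absorbs the error $o(1)(\tau_2-\tau_1)$ in \eqref{eqRic}, and leaves $\theta-2\xi\le n+o(1)$. Hence $n\ge\theta$.

Let $n'>n$, and let $Y$ solve $Y'=Y^2-\theta Y$ with $Y(0)=n'$. Fix $S<\Phi(n',\theta)$. While $P\le Y$ we have $P^2-\theta P\le Y^2-\theta Y$, because $P\ge0$ and $Y\ge\theta$. So \eqref{eqRic} gives $P\le Y-(n'-n)+o(1)$, and $P$ cannot reach $Y$ on $[0,S]$. By \eqref{eqZeta}, $\liminf\delta D/T\ge S$. Now let $S\uparrow\Phi(n',\theta)$ and $n'\downarrow n$.

(b), (c) Fix a large number $\Pi$. In case (b), $m=n$ for $\tau\ge\delta/T$. In case (c), $dm/d\tau=\tilde K(1+O(\delta))$ while \eqref{eqZeta} holds. By \eqref{eqRic} and Gronwall's lemma, the scaled time at which $P$ reaches $\Pi$ tends to the integral defining $\Phi$, respectively $\Psi$, truncated at $\Pi$. Up to $o(1)$, this time is the contribution made so far to $\delta D/T$. In case (c), $k$ times this time is the contribution to $N/(\delta\cB)$. At that moment $|\zeta|=O(\delta^2)$, by \eqref{eqZeta}.

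Next consider the sector $\Pi\delta\le p\le\bar p$, $|\zeta|\le\mu p$. There $u=O(\delta^2)$ and $\eps\le2p/\Pi$. By \eqref{eqNF}, we can choose $\mu$, and then $\bar p$, small and independent of $\Pi\ge8$, so that
\[
\dot p\ge\frac{p^2}{2T}\ \text{ in the sector},\qquad \frac{d|\zeta|}{dt}<0\ \text{ where }|\zeta|=\mu p.
\]
Within a further time $2T/(\Pi\delta)$, the trajectory therefore reaches the compact set of nonnegative states with $p=\bar p$ and $|\zeta|\le\mu\bar p$.

If $\bar p$ is small, (H3) places this set in the basin of $(0,z^*)$ for $\eps=K=0$. That equilibrium is linearly stable, since the Jacobian in the coordinates $(U,E)$ is block triangular, with blocks $M^*-I(0,z^*)$ and $J$. By continuous dependence, for small $\eps$ and $K$, trajectories from the compact set converge to $(0,z^*_\eps)$ exponentially, with uniform constants. This proves success. The contributions to $\delta D/T$ and $N/(\delta\cB)$ made after $P$ reaches $\Pi$ are $O(1/\Pi)+O(\delta)$. Letting $\Pi\to\infty$ gives the stated limits.

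(d) By the proof of (a), $P$ is bounded on some fixed interval $[0,S]$. Then $m(S)\ge\tilde KS/2$, so $k<\infty$.

Suppose $k\le\theta^2/4$. The solution of $Y'=Y^2-\theta Y+k$ with $Y(0)=0$ is then bounded. By \eqref{eqRic}, for every $S$ we get $m(S)\to kS$ and $\liminf\delta D/T\ge S$. Hence $k=0$ and $\delta D/T\to\infty$. If $\theta>0$, then $dm/d\tau=o(1)$, and \eqref{eqRic} forbids a passage of $P$ from $\theta/4$ to $\theta/2$. This contradicts success, so $\theta=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thSharp} -- Computation of the constants}

For $\kappa>1$, put $\phi=\pi-\arctan\sqrt{\kappa-1}\in(\pi/2,\pi)$. Integration gives
\begin{equation}
\label{eqRho}
\Psi_\kappa:=\Psi(\kappa/4,1)=-2\phi\cot\phi,\qquad \rho(\kappa)=\frac\kappa4\Psi_\kappa=-\frac\phi{\sin2\phi}.
\end{equation}

\begin{lemm}
\label{leIneq}
For all $\theta\in[0,1]$ and $\Gamma>\pi^2/4$, there is $k>\theta^2/4$ such that $\Psi(k,\theta)<\Phi(1,\theta)$ and $k\Psi(k,\theta)<\Gamma$.
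\end{lemm}

\begin{proof}
For $\theta=0$ we have $\Phi(1,0)=1$ and $\Psi(k,0)=\pi/(2\sqrt k)$. Take $k$ slightly above $\pi^2/4$.

For $\theta>0$ and $k=\kappa\theta^2/4$,
\[
\Psi(k,\theta)=\Psi_\kappa/\theta,\qquad k\Psi(k,\theta)=\theta\rho(\kappa),\qquad \Phi(1,\theta)=-\log(1-\theta)/\theta.
\]
If $\theta>1-e^{-\Psi_4}$, take $\kappa=4$, for which $\rho(4)=4\pi/(3\sqrt3)<\pi^2/4$. Otherwise $\theta=1-e^{-\Psi_\kappa}$ for some $\kappa\ge4$. It then suffices to prove that $\rho(\kappa)(1-e^{-\Psi_\kappa})<\pi^2/4$, and to increase $\kappa$ slightly.

Put $\omega=2\phi/\pi\in(1,4/3]$, $z=-\cot\phi\in(0,1/\sqrt3]$ and $X=\Psi_\kappa=\pi\omega z\le2.42$. Since $\rho(\kappa)X=\frac{\pi^2}4\omega^2(1+z^2)$, we must show that $X/(1-e^{-X})>\omega^2(1+z^2)$. The partial fraction expansion of $\coth$ gives
\[
\frac X{1-e^{-X}}=\frac X2+\frac X2\coth\frac X2\ge1+\frac X2+\frac{X^2}{12}-\frac{X^4}{720}\ge1+\frac\pi2\omega z+0.74\,\omega^2z^2.
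\]
On the other hand, $\omega-1=\frac2\pi\arctan z\le2z/\pi$, so $\omega^2-1\le1.28\,\omega z$. Also $0.26\,\omega^2z^2\le0.21\,\omega z$. The claim follows from $1.28+0.21<\pi/2$.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{thSharp}]
Take first $\delta=\eps$, so that $\theta=1$. Parts (a) and (b) of Lemma \ref{leLimit} give (i). Part (c) and \eqref{eqRho} give the first limit in (ii). By part (d), every sequence of successful gains with $N/(\eps\cB)$ bounded has a subsequence to which part (c) applies. This gives the limit of the infimum. By \eqref{eqRho}, $\rho$ is minimal where $\tan2\phi=2\phi$, that is at $2\phi\simeq4.4934$. There $\kappa=1/\cos^2\phi\simeq2.555$ and $\rho\simeq2.302$.

Suppose that (iii) fails for some $\Gamma>\pi^2/4$. Then there is a sequence of counterexamples $u$ with $\eps\to0$ and $\delta:=N(u)/\cB\to0$. By (i), we may assume that $\eps/\delta\to\theta\in[0,1]$. Choose $k$ by Lemma \ref{leIneq}, and take the gains with $\tilde K=k$. Parts (a) and (c) of Lemma \ref{leLimit} show that these gains are eventually successful and satisfy both inequalities in (iii). This is a contradiction.

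Finally, take $\eps=\delta^2$ and $u=\delta\cB\,{\bf1}_{[0,1]}$, so that $\theta=0$. By part (b), $u$ is eventually successful and $\delta D(u)/T\to1$. Suppose that successful proportional laws satisfy both inequalities in (iii). By part (d), $\tilde K\to k\in(0,\infty)$ along a subsequence. Part (c) then gives $\pi/(2\sqrt k)\le1$, and $\Gamma\ge\pi\sqrt k/2\ge\pi^2/4$.
\end{proof}

\section{Numerical illustration}
\label{seNum}

The values in this section are evaluations of the formulas above, not simulations. Table \ref{taRho} shows the effect of the gain as $\eps\to0$. Gains just above the critical value are both slow and expensive. Between $2$ and $4$ times the critical value, the total release changes little.

\begin{table}[ht]
\begin{center}
\begin{tabular}{|l||c|c|c|c|c|c|c|}
\hline
$K/K_\eps$&1.1&1.5&2&2.555&4&10&100\\
\hline\hline
$N(u_K)/N_{\min}$&4.93&2.68&2.36&2.30&2.42&3.15&8.40\\
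\hline
$\eps D(u_K)/T$&17.9&7.14&4.71&3.60&2.42&1.26&0.34\\
\hline
\end{tabular}
\end{center}
\caption{Limiting release and duration of the proportional law, under (H1)--(H3)}
\label{taRho}
\end{table}

Consider also the values used by \citet{Bliman19}:
\[
R=45,\qquad R_W=34.2,\qquad\gamma_U=0.79365,\qquad\gamma_W=0.99207.
\]
They give $\eps=0.24$ and $\eps\cB\simeq609$, in units in which the wild larval population is $44$. With $\lambda=\ell_W$, \eqref{eqLambda} shows that every successful policy needs $N>271$, and that a single instantaneous release needs $N>3.6\times10^4$. The limit in Theorem \ref{thSharp}(ii) suggests about $1400$ for the best proportional law. This last figure is only an indication, since we have no error bound at $\eps=0.24$.

\section{Conclusions and further studies}
\label{seConc}

Under assumption \eqref{eqAss}, the one-parameter family of proportional laws traces the whole trade-off between release and duration in model \eqref{eqModel}, up to a factor that depends only on $\gamma_W/\gamma_U$. The minimal release is of order $\eps\cB$. Concentrating the release, which is optimal in the scalar model of \citet{APSV}, can be exponentially wasteful here, because the released larvae compete with each other. For small fitness costs and budgets, the loss due to feedback is the same for all life cycles satisfying (H1)--(H3), and the cheapest gain is about $2.555$ times the critical one.

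Several questions remain open. The best constant in Theorem \ref{thMain} is unknown, and our proof gives only a very large one. The condition $\gamma_W<2\gamma_U$ is essential to Lemma \ref{leStrong}, but we do not know whether the theorem needs it. We have not settled convergence for gains just above $K^*$ in the situation of Remark \ref{reGap}. Finally, the models considered here are autonomous and have perfect maternal transmission. In a seasonal environment an optimal policy can wait for the best date, and the comparison with feedback may be different.

\end{document}
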